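# Hardness of node renumbering for the pyramidal traveling salesman problem

Claude

*Autonomous unpublished manuscript*

## Scope and purpose

A condition that guarantees an optimal pyramidal tour refers to one numbering of the nodes, and an instance rarely comes with the right numbering. For several classical conditions a suitable numbering can be found efficiently. This paper determines whether the same is true for three conditions of Baki and Kabadi. It is true for the first and, unless P = NP, false for the other two.

## Abstract

Baki and Kabadi gave polynomially testable properties $P_1$, $P_2$ and $P$ of a cost matrix, each of which guarantees an optimal tour that is pyramidal. They asked whether one can decide in polynomial time if the nodes can be numbered so that $P_1$ holds. We prove that the corresponding problems for $P_2$ and $P$ are NP-complete for asymmetric matrices with integer entries written in binary, even under the triangle inequality. They remain NP-hard however much the lower estimate of insertion costs used in these properties is sharpened. For $P_1$ we give a polynomial scheme, which answers the original question.

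*Keywords:* Traveling salesman problem; Pyramidal tour; Recognition problem; NP-completeness

## 1. Introduction

An instance of the traveling salesman problem (TSP) is an $n\times n$ matrix $C$ of arc costs, not necessarily symmetric, and the task is to find a cheapest tour through the nodes $1,\dots,n$. A tour is *pyramidal* if its node numbers increase from $1$ to $n$ and then decrease. A cheapest pyramidal tour can be found in $O(n^2)$ time [11]. We call $C$ *pyramidally solvable* if some optimal tour is pyramidal. Many sufficient conditions for this are known; see [4, 11].

These conditions depend on the numbering of the nodes. The *renumbering problem* for a matrix property asks whether the nodes of a given instance can be numbered so that the matrix has the property. This problem is polynomially solvable for Supnick matrices [7], for Kalmanson matrices [8] and, by a result of Çela, Deineko and Woeginger [5], for symmetric Demidenko matrices. A similar result for the bipartite TSP appears in [6]. The nearest hardness result known to us concerns Monge matrices with unspecified entries [7].

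Baki and Kabadi [1] generalized the Demidenko condition [9] to properties $P_1$ and $P_2$. They then combined $P_2$ with a generalization of Warren's conditions into a property $P$. They left the renumbering problem for $P_1$ open.

Our main result is that the renumbering problem is NP-complete for $P_2$ and for $P$. We know of no earlier result of this kind for a polynomially testable sufficient condition for pyramidal solvability. The proof applies to every property between a strengthening of $P_2$ and a weakening of $P$. We also show that the problem for $P_1$ is polynomially solvable, so the lower bound cannot be extended to $P_1$ unless P = NP.

Section 2 recalls the three properties. Section 3 constructs the matrices of the reduction, and Section 4 restricts their possible numberings. Section 5 proves the lower bound. Section 6 treats $P_1$.

## 2. Notation, definitions and preliminary results

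Once a numbering is fixed, we identify each node with its number. Diagonal entries of $C$ play no role. We write $C(\mu)$ for the cost of a path $\mu$. We write $[p,q]$ for the path from $p$ to $q$ through all the nodes numbered between them, in monotone order. The cost of inserting a path or a single node $\mu$ into the arc $(u,v)$ is
$$I(u,\mu,v)=C(u\to\mu\to v)-C(u,v).$$
For $k\ge3$, let $m_k=\min\{I(u,k,v):u,v<k,\ u\ne v\}$. Definitions 1–4 restate those of [1] in this notation.

**Definition 1.** An *upper minor* of $C$ consists of the nodes $1,\dots,k$ and a new last node having row $x$ and column $y$ of $C$, where $x,y>k$ are distinct. A *lower minor* consists of the nodes $k,\dots,n$ and a new first node having row $x$ and column $y$, where $x,y<k$ are distinct.

**Definition 2.** $C$ has property $P_1$ if both $C$ and its transpose satisfy:

(i) $\sum_{k=i}^j I(x,k,k-1)\le\sum_{k=i}^j m_k$ for $3\le i<j<x\le n$;

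(ii) $I(x,k,k-1)\le I(u,k,v)$ for $3\le k<x\le n$ and distinct $u<k$, $v<k-1$.

Let $a\ne b$ and $t=\max\{a,b\}<i$. Put $d^-_{a,b}(i)=\sum_{k=t+1}^i m_k$. Let $d^+_{a,b}(i)$ be the minimum of $C(\tau)-C(\tau')$, where $\tau$ is a tour on $\{1,\dots,i\}$ containing the arc $(a,b)$, and $\tau'$ is obtained from $\tau$ by skipping the nodes $t+1,\dots,i$.

The properties $P_2$ and $P$ use a number $d_{a,b}(i)$, defined in [1, Section 4] as a shortest path length in an auxiliary network. All we need about it is
$$d^-_{a,b}(i)\le d_{a,b}(i)\le d^+_{a,b}(i).\tag{1}$$
The first inequality holds because each path length in that network is a sum of terms $I(u_k,k,v_k)$ with distinct $u_k,v_k<k$, one for each $k=t+1,\dots,i$. The second is the estimate used in the proof of [1, Theorem 3].

**Definition 3.** Condition $Q^1_{a,b}(i)$ holds if at least one of the following does:
$$I(x,[i,t+1],b)\le d_{a,b}(i)\quad\text{for all }x>i,\tag{2}$$
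$$I(a,[t+1,i],y)\le d_{a,b}(i)\quad\text{for all }y>i.\tag{3}$$
$C$ has property $P_2$ if $Q^1_{a,b}(i)$ holds for all $i<n$ and all distinct $a,b<i$.

**Definition 4.** Condition $Q^2_{a,b}$ holds if, for all distinct $u,v<n-1$ with $u\ne a$ and $v\ne b$, the $4\times4$ matrix with rows $a,u,n-1,n$ and columns $v,b,n-1,n$ is pyramidally solvable.

$C$ *passes at the top* if $Q^1_{a,b}(n-1)$ or $Q^2_{a,b}$ holds for each pair of distinct $a,b<n-1$. It *passes at the bottom* if it passes at the top after the numbering is reversed. It has property $P$ if $n\le3$ or one of the following holds:

(i) it passes at the top and all its upper minors have property $P$;

(ii) it passes at the bottom and all its lower minors have property $P$.

In [1] these conditions are imposed for $a<b$ on both $C$ and its transpose. This is the same as allowing both orders of $a$ and $b$.

We write $P_2^-,P^-$ for the properties obtained by using $d^-$ in place of $d$, and $P_2^+,P^+$ for those obtained by using $d^+$. Thus $P^+$ is what $P$ becomes when its estimate is replaced by the exact value.

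**Observation 1.** Property $P^+$ is preserved by transposing the matrix and by reversing the numbering. Both $P_2^-$ and $P^+$ are preserved by adding a constant to all arc costs.

**Lemma 1.** *We have $P_2^-\Rightarrow P_2\Rightarrow P^+$ and $P_2^-\Rightarrow P\Rightarrow P^+$. Every matrix with property $P^+$ is pyramidally solvable.*

**Proof.** The numbers $d^\pm_{a,b}(i)$ depend only on the first $i$ rows and columns. Hence $P_2^\pm$ passes to upper minors, and by induction it implies $P^\pm$. The stated implications now follow from (1).

For the last assertion we repeat the argument of [1], using induction on $n$. By Observation 1, assume that Definition 4(i) holds. Take an optimal tour, and let it contain $a\to n\to b$.

Suppose that $n-1\notin\{a,b\}$. If $Q^1_{a,b}(n-1)$ holds, remove the nodes $t+1,\dots,n-1$ and reinsert them as in (2) or (3). If $Q^2_{a,b}$ holds, contract the two subpaths between $n-1$ and $n$, and take an optimal pyramidal tour of the resulting four nodes. Neither change increases the cost.

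So some optimal tour has $n-1$ adjacent to $n$. Contracting the arc between them gives an upper minor. By induction this minor has an optimal pyramidal tour, which expands to one of $C$. □

## 3. A family of cost matrices

An instance of PARTITION consists of positive integers $w_1,\dots,w_r$ with sum $2B$. A solution is a set $J$ with $\sum_{j\in J}w_j=B$. Deciding whether a solution exists is NP-complete [10]. Put
$$N=3r+90,\qquad n=2N+8,\qquad W=4nB,\qquad L=4W+n,$$
$$\Delta_1=3r+70,\qquad \Delta_2=r+20,\qquad T_j=2L\Delta_j-3W-2n\quad(j=1,2).$$

Each node $p$ has a *level* $\lambda(p)\in\{0,\dots,N\}$. Level $0$ has one node $o$, and level $N$ has one node $z$. Every other level $\ell$ consists of a group $U_\ell$ of *up nodes* and a group $D_\ell$ of *down nodes*. Each group is a single node, except for four groups of three nodes, called *clusters*:

| Cluster | Group | Bond |
|---|---|---|
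| $X_1$ | $U_{10}$ | $3L\Delta_1$ |
| $X_2$ | $D_{20}$ | $3L\Delta_2$ |
| $Y_2$ | $D_{r+40}$ | $3L\Delta_2$ |
| $Y_1$ | $U_{3r+80}$ | $3L\Delta_1$ |

There are $n$ nodes, and $Y_j$ lies $\Delta_j$ levels above $X_j$. The levels $30+j$, $1\le j\le r$, are the *item levels*. Put $s_{30+j}=4nw_j$, $s_0=0$, and $s_\ell=1$ for all other $\ell<N$.

An arc $(p,q)$ *rises* if $\lambda(p)<\lambda(q)$ and *falls* if $\lambda(p)>\lambda(q)$. Its cost is
$$C(p,q)=\text{length}-\text{discount}-\text{bond}+\text{toll},$$
where the four terms are as follows, and any term not specified is zero.

- The length is $L|\lambda(p)-\lambda(q)|$.
- A rising arc leaving $U_\ell$ and a falling arc entering $D_\ell$ have discount $s_\ell$.
- An arc inside a cluster has the bond shown in the table.
- An arc from $z$ to $Y_1$ has toll $T_1$, and an arc from $Y_2$ to $z$ has toll $T_2$.

**Observation 2.**

(i) A set of arcs with distinct tails and distinct heads has total discount at most $L$, of which at most $n$ comes from non-item levels. To see this, charge each discount to the lower end of its arc; no node is charged twice. Also $2\sum_\ell s_\ell\le L$.

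(ii) The lengths of two tours, or of two paths with the same ends, differ by a multiple of $2L$.

(iii) A simple path, or a tour of all the nodes, that contains $j\ge1$ nodes of a cluster has at most $j-1$ arcs inside it.

The idea is the following. The order of the two nodes at an item level decides whether its discount goes to the decreasing path in (2) or to the increasing path in (3). The clusters $X_1,Y_1$ force the decreasing path to collect at least $W$, and $X_2,Y_2$ do the same for the increasing path. The item levels supply only $2W$ in all.

**Lemma 2.** *If the PARTITION instance has a solution $J$, then $C$ has property $P_2^-$ under some numbering.*

**Proof.** Number the nodes by increasing level. At a level with a cluster, put the single node first. At level $30+j$, put the up node last if and only if $j\in J$. Then $z=n$. Let $g_k$ be the bond of the arc $(k-1,k)$.

We first bound $I(u,k,v)$ for distinct $u,v<k<n$. No toll is involved.

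Suppose that $u$ and $v$ both lie below the level of $k$, and let $\ell$ be the larger of their levels. If one of them is lower than the other, the discount charged to it is the same before and after the insertion. Therefore
$$I(u,k,v)\ge2L(\lambda(k)-\ell)-2s_\ell\ge2L-2s_{\lambda(k)-1}\ge0.$$
If exactly one of them lies at the level of $k$, then $I(u,k,v)$ is the cost of the arc joining it to $k$, which is at least $-g_k$. If both do, then again $I(u,k,v)\ge-g_k$, since the two new arcs both have a bond only if $(u,v)$ has one.

Fix distinct $a,b$ with $t=\max\{a,b\}<i<n$. Put $\delta=\lambda(i)-\lambda(t)$ and $\Gamma=\sum_{k=t+1}^i g_k$. Summing the bounds above gives
$$d^-_{a,b}(i)\ge\begin{cases}-\Gamma&\text{if }\delta=0,\\ 2L\delta-L-\Gamma&\text{if }\delta\ge1.\end{cases}\tag{4}$$
The insertions in (2) and (3) add no length, because the levels along them are monotone.

*Case (i): $\delta=0$.* Suppose that $t$ lies in a cluster. Then so do $t+1,\dots,i$, and the nodes of a cluster are interchangeable. The left side of (3) equals $-\Gamma$ if $a=t$, and that of (2) equals $-\Gamma$ if $b=t$.

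Otherwise $t$ is the first node of its level, and $t+1,\dots,i$ lie in the other group. Suppose they are up nodes. Then $(i,y)$ has no toll and $(a,y)$ has no bond. The arcs $(a,y)$ and $(a,t+1)$ have the same discount, since $a$ is either at a lower level or is the down node $t$. Thus the left side of (3) is at most $-\Gamma$. If they are down nodes, (2) holds in the same way.

*Case (ii): $\delta\ge1$.* The arcs $(a,y)$ and $(x,b)$ have no bond and have discount at most $L$. If $i\notin Y_2$, the left side of (3) is therefore at most $L-\Gamma$ when $a=t$, and at most $L-\Gamma+g_{t+1}$ when $b=t$. If $i\notin Y_1$, the same bounds hold for (2), with $a$ and $b$ exchanged.

By (4), we are done unless $g_{t+1}>2L(\delta-1)$, so that $t$ lies in a cluster, and one of the following holds.

(a) $i\in Y_1$ and $b=t$. If $t\in X_2\cup Y_2$, then $\delta\ge2\Delta_2$ and $g_{t+1}\le3L\Delta_2\le2L(\delta-1)$. So $t\in X_1$ and $\delta=\Delta_1$. The decreasing path enters each item level at its last node, and so collects discount $W$ from these levels. The arc $(x,t)$ has discount at most $1$. Hence the left side of (2) is at most
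$$T_1-W+1-\Gamma\le2L\Delta_1-L-\Gamma.$$

(b) $i\in Y_2$ and $a=t$. Then $t\in X_1\cup X_2$, so $\delta\ge\Delta_2$. The increasing path leaves each item level from its last node, and so collects $W$. The left side of (3) is at most
$$T_2-W+1-\Gamma\le2L\Delta_2-L-\Gamma.$$

In both cases (4) gives $Q^1_{a,b}(i)$. □

## 4. A restriction on the numbering

**Lemma 3.** *Suppose that, under some numbering, $C$ and all its upper minors are pyramidally solvable. Then this numbering or its reverse satisfies*
$$p<q\quad\text{whenever}\quad\lambda(q)\ge\lambda(p)+7.\tag{5}$$

**Proof.** *Step 1: the optimal tours.* Regard $\{o\}$ and $\{z\}$ as groups. Call a tour *standard* if it visits the $2N$ groups one at a time in the cyclic order
$$\{o\},U_1,\dots,U_{N-1},\{z\},D_{N-1},\dots,D_1.$$
A standard tour has the least possible length $2LN$, two bonds in each cluster, and no toll. By Observation 2, a longer tour is not optimal.

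In a tour of length $2LN$, at most one rising arc leaves each level and at most one falling arc enters it. A standard tour collects both discounts at each of the levels $1,\dots,N-1$. An optimal tour must do the same and must keep each cluster together. So the optimal tours are exactly the standard tours.

Fix a standard tour that is pyramidal. For $k<n$, the set $S_k=\{1,\dots,k\}$ is the node set of a subpath of this tour, and $k$ is an end of that subpath.

At time $k$, call a group *entered* if it meets $S_k$. Call a level $\ell\in\{1,\dots,N-1\}$ *split* if exactly one of $U_\ell,D_\ell$ is entered. The entered groups are consecutive in the cyclic order. Hence the split levels are consecutive, and their entered groups are all up groups or all down groups.

*Step 2: at most five levels are ever split.* The number of split levels changes by at most one at a time. So suppose that at time $k$ the split levels are exactly $h+1,\dots,h+6$. Assume that their up groups are entered; the other case follows by reversing all arcs.

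The subpath on $S_k$ begins in $U_{h+1}$, in $D_h$, or at $o$ if $h=0$. It ends in $U_{h+6}$, in $D_{h+7}$, or at $z$ if $h+7=N$. In particular,
$$\lambda(k)\le h+1\quad\text{or}\quad\lambda(k)\ge h+6.\tag{6}$$
Choose $x\in D_{h+4}$ and $y\in D_{h+3}$. The tours of the corresponding upper minor are the paths from $x$ through $S_k$ to $y$.

Since $x$ is higher than $y$, such a path has least length exactly when it rises to the highest level of $S_k$, falls to the lowest, and rises to $y$. In a path of this shape, at most one rising arc leaves each level, and none leaves level $h+3$ or the highest level. At most one falling arc enters each level, and none enters $y$.

Write the subpath on $S_k$ as $\mu_1\to\mu_2$, where $\mu_2$ begins with the group $U_{h+4}$. The path $x\to\mu_2\to\mu_1\to y$ has this shape and collects every discount that these restrictions allow. It has all possible bonds. It has no toll, because its arcs change the level by at most $7$, while tolled arcs change it by at least $10$.

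By Observation 2, every optimal path therefore has the same shape and has rising arcs leaving levels $h+2$ and $h+5$. By (6), if $k$ immediately follows $x$, the first rise skips level $h+5$. If $k$ immediately precedes $y$, the last rise skips level $h+2$. But a pyramidal tour of the minor has $k$ in one of these two positions. This is a contradiction.

*Step 3: the order.* Consider the times at which between $6$ and $2N-6$ groups are entered. By Step 2, at each such time at least one of $o,z$ is entered and at least one is not. The entered one is the same throughout. Suppose it is $o$; the case of $z$ is symmetric and gives the reverse order.

The entered groups are then $\{o\}$, $U_1,\dots,U_\alpha$ and $D_1,\dots,D_\beta$, with $|\alpha-\beta|\le5$. Thus $\lambda(p)\le\lambda(q)+5$ for $p\in S_k$ and $q\notin S_k$.

If $p<q$ are not separated by any of these sets $S_k$, then either both lie in the first one and have levels at most $5$, or both lie outside the last one and have levels at least $N-6$. So $p<q$ always implies $\lambda(p)\le\lambda(q)+6$, which gives (5). □

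## 5. A lower bound for properties $P_2$ and $P$

**Lemma 4.** *If $C$ has property $P^+$ under some numbering, then the PARTITION instance has a solution.*

**Proof.** After reversing the numbering if necessary, Definition 4(i) holds, so Lemmas 1 and 3 apply. Reversing again if necessary, we obtain a numbering that satisfies both $P^+$ and (5).

Let $J$ be the set of $j$ for which the up node of level $30+j$ comes after the down node. Suppose that $J$ is not a solution.

If $\sum_{j\in J}w_j>B$, put $(X,Y,\Delta,T)=(X_1,Y_1,\Delta_1,T_1)$. Otherwise transpose $C$, which exchanges the roles of up and down nodes, and put $(X,Y,\Delta,T)=(X_2,Y_2,\Delta_2,T_2)$. In either case:

- $X$ and $Y$ are up groups with bond $G=3L\Delta$.
- The arcs from $z$ to $Y$ have toll $T=2L\Delta-3W-2n$, and all other tolled arcs enter $z$.
- The values $s_\ell$ of the item levels whose later node is a down node sum to at most $W-4n$.

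The last fact and Observation 2(i) give the following.

$(*)$ *A path that passes through the item levels once, from the highest to the lowest, and visits the later node of each level first, has total discount at most $W-3n$.*

Write $X=\{x_1<x_2<x_3\}$ and $Y=\{y_1<y_2<y_3\}$. Let $o'$ be the up node of level $1$, and let $z'$ be a node of level $N-1$. By (5), we have $o,o'<x_1$ and $z,z'>y_3$. Define three matrices:

- $A_1$ is the upper minor on the nodes up to $y_3$, with row $z$ and column $z'$.
- $A_2$ is the lower minor on the nodes from $x_1$ on, with row $o$ and column $o'$.
- $A$ is obtained by both operations, so it is a lower minor of $A_1$ and an upper minor of $A_2$.

We shall show that $A_1$ and $A$ do not pass at the top, and that $A_2$ and $A$ do not pass at the bottom, with $d^+$ in place of $d$. Then $A$ does not have $P^+$. Consequently neither $A_1$ nor $A_2$ has it, and so $C$ does not have it, a contradiction.

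By (5), all nodes of item levels are numbered between $x_3$ and $y_1$. So are all clusters at levels strictly between those of $X$ and $Y$. No other cluster, apart from $X$ and $Y$, has a node between $x_1$ and $y_3$. Let $\Gamma$ be $3G$ plus twice the sum of the bonds of these intermediate clusters.

*Failure at the top.* Take $a=o$ and $b=x_2$; in $A$, $a$ is the first node. The nodes to be inserted form the set $K=\{x_2+1,\dots,y_3\}$. Let its highest level be $\lambda(y_3)+e$.

Take a tour on the nodes up to $x_2$ that contains $o\to x_2\to x_1\to o'$. In $A$ this path is itself a tour. Insert $K$ into the arc $(x_1,o')$ in the following order, keeping clusters together:

1. the node $x_3$;
2. the up nodes of $K$ above the level of $X$, by increasing level;
3. the remaining nodes of $K$, by decreasing level.

This adds length $2L(\Delta+e)$. It collects bonds $\Gamma$ and both discounts of every item level. The removed arc has no discount. Hence
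$$d^+_{a,b}(y_3)\le2L(\Delta+e)-4W-\Gamma=2Le+T-W+2n-\Gamma.\tag{7}$$

The insertion in (2) replaces $(z,x_2)$ by $z\to[y_3,x_2]$. It pays the toll $T$, collects bonds at most $\Gamma$, and adds length at least $2Le$. If it adds exactly $2Le$, the path rises only above the level of $Y$, and $(*)$ applies. Otherwise it adds at least $2Le+2L$ and has discount at most $L$. Either way, its cost is at least $2Le+T-W+3n-\Gamma$, which exceeds (7).

The insertion in (3) replaces $(o,z')$ by $o\to[x_2+1,y_3]\to z'$. It adds length at least $2Le$. This path contains only one node of $X$, so it collects bonds at most $\Gamma-G$. The cost is at least $2Le-L+G-\Gamma$, which exceeds (7) because $G-L>2L\Delta$. Thus $Q^1_{a,b}(y_3)$ fails.

For $Q^2_{a,b}$, take $u=y_1$ and $v=y_2$. The arcs
$$(o,z'),\quad(z,x_2),\quad(y_1,y_3),\quad(y_3,y_2)$$
form a nonpyramidal tour of the $4\times4$ matrix, with two bonds and no toll. Each of the four pyramidal tours has exactly one bond. The two that contain $(o,x_2)$ are shorter than this tour by $2L\Delta$, and the other two have the same length. Since $G>2L\Delta+L$, all four cost more. Thus $Q^2_{a,b}$ fails as well.

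*Failure at the bottom.* We now apply the conditions to the reversed numbering, but keep the present names of the nodes. Take $a=y_2$ and $b=z'$; in $A$, $b$ is the node with row $z$ and column $z'$. The nodes to be inserted form the set $K'=\{x_1,\dots,y_2-1\}$. Let its lowest level be $\lambda(x_1)-e'$.

Take a tour on the nodes from $y_2$ on that contains $z\to y_3\to y_2\to z'$. Let $V$ be the set of up nodes of $K'$ below the level of $Y$. Insert $K'$ into the arc $(z,y_3)$ in the following order, keeping clusters together:

1. the nodes of $K'\setminus(V\cup\{y_1\})$, by decreasing level;
2. the nodes of $V$, by increasing level;
3. the node $y_1$.

This adds length $2L(\Delta+e')$, and collects bonds $\Gamma$ and discount at least $4W$. It also removes the toll $T$. Hence
$$d^+_{a,b}(x_1)\le2L(\Delta+e')-4W-\Gamma-T=2Le'-W+2n-\Gamma.\tag{8}$$

One insertion allowed by $Q^1$ replaces $(y_2,o')$ by $[y_2,x_1]\to o'$. It adds length at least $2Le'$. In case of equality the path rises only below the level of $X$, and $(*)$ applies. As before, its cost is at least $2Le'-W+3n-\Gamma$.

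The other insertion replaces $(o,z')$ by $o\to[x_1,y_2-1]\to z'$. This path contains only one node of $Y$, so the cost is at least $2Le'-L+G-\Gamma$. Both costs exceed (8), so $Q^1$ fails.

For $Q^2_{a,b}$, take $u=x_2$ and $v=x_3$. The nonpyramidal tour with arcs
$$(y_2,o'),\quad(o,z'),\quad(x_2,x_1),\quad(x_1,x_3)$$
has two bonds and no toll. Each pyramidal tour has one bond. The two that contain $(y_2,z')$ are shorter by $2L\Delta$, and the other two have the same length. Again all four cost more, so $Q^2_{a,b}$ fails. □

**Theorem 1.** *Let $\Pi$ be any matrix property with $P_2^-\Rightarrow\Pi\Rightarrow P^+$. The renumbering problem for $\Pi$ is NP-hard for asymmetric matrices with positive integer arc costs written in binary, even under the triangle inequality. In particular, it is NP-complete for $P_2$ and for $P$.*

**Proof.** The matrix $C$ can be constructed in polynomial time. By Lemmas 2 and 4, it has $P_2^-$ under some numbering if the PARTITION instance has a solution, and it has $P^+$ under no numbering otherwise.

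By Observation 1, both statements remain true after adding $3\max|C(p,q)|$ to all arc costs. The costs are then positive and obey the triangle inequality. This proves NP-hardness.

Lemma 1 shows that the result applies to $P_2$ and $P$. Both are polynomially testable [1], so their renumbering problems belong to NP. □

Only (1) was used about $d$. So NP-hardness persists when the estimate of [1] is replaced by any other between $d^-$ and the exact value $d^+$.

The optimal tours of $C$ are known from Step 1 of Lemma 3, and the numberings of Lemma 2 need differ only within item levels. This gives the following.

**Corollary 1.** *The problems in Theorem 1 remain NP-hard if an optimal tour is supplied and the only permitted renumberings interchange some of a given collection of disjoint pairs of consecutive nodes.*

The reduction uses asymmetry and large numbers. It does not settle the symmetric case or strong NP-hardness, and it does not treat the properties $P_k$, $k\ge4$, of [1].

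## 6. A polynomial scheme for property $P_1$

Call a numbering *valid* if $C$ has property $P_1$ under it. In this section $C$ is an arbitrary rational matrix with $n\ge4$.

As in [5], we guess the first and last nodes, normalize the matrix, and order tied nodes by conditions of Robinson type. Expressing such conditions by consecutive sets is standard [12]; see [3] for asymmetric matrices. We use the following result of Booth and Lueker [2]: given subsets of a finite set, one can find in polynomial time an ordering in which each subset is consecutive, or decide that none exists.

Fix the nodes that are to receive the numbers $1$ and $n$. Adding constants to rows and columns changes $I(u,k,v)$ by an amount that depends only on $k$, and so preserves validity. We may therefore assume that row $1$ and column $1$ are zero.

Consider a valid numbering, and put $\varepsilon_k=C(k-1,k)-C(k,k-1)$. Definition 2(ii) with $u=k-1$ gives, for $v<k-1$ and $x>k$,
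$$\begin{aligned}C(x,k)-C(x,k-1)&\le\varepsilon_k+C(k,v)-C(k-1,v),\\ C(k,x)-C(k-1,x)&\le-\varepsilon_k+C(v,k)-C(v,k-1).\end{aligned}\tag{9}$$
In Definition 2(i), take $i=u+1$ and use $m_k\le I(v,k,k-1)$. The sums telescope, and for $v<u\le j-2$ and $x>j$ we obtain
$$\begin{aligned}C(x,j)-C(x,u)&\le C(v,j)-C(v,u),\\ C(j,x)-C(u,x)&\le C(j,v)-C(u,v).\end{aligned}\tag{10}$$

Adding the two inequalities (9) with $v=1$ and $x=n$ shows that $C(k,n)+C(n,k)$ is nonincreasing for $1<k<n$. Divide these nodes into *classes* according to this value. Every valid numbering lists the classes one after another, in the same known order.

Let $K=\{p,\dots,q\}$ be a class with at least eight nodes. By (10) with $v=1$ and $x=n$, two nodes of $K$ whose numbers differ by at least two have the same entries in row $n$ and in column $n$. Hence row $n$ and column $n$ are both constant on $K$.

Now let $p<k\le q$. Taking $v=1$ and $x=n$ in (9) gives $\varepsilon_k=0$. Taking only $x=n$, or only $v=1$, then gives
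$$\begin{aligned}C(v,k-1)\le C(v,k),\quad C(k-1,v)\le C(k,v)&\qquad(v<k-1),\\ C(x,k)\le C(x,k-1),\quad C(k,x)\le C(k-1,x)&\qquad(x>k).\end{aligned}\tag{11}$$

**Definition 5.** An ordering of $K$ is *monotone* if it satisfies (11) for $p<k\le q$.

Whether an ordering is monotone does not depend on the order within the other classes.

**Lemma 5.** *A valid numbering remains valid if the ordering of $K$ is replaced by any monotone ordering that agrees with it in the first four and the last three positions.*

**Proof.** For distinct $u,w\in K$, let $\beta(u,w)$ be the minimum, over paths in $K$ from $u$ to $w$, of the largest arc cost on the path.

In a monotone ordering, an arc inside $K$ costs at least as much as each arc between consecutive nodes that it spans in the same direction. So $\beta(u,w)$ is the largest cost on $[u,w]$. Since $\varepsilon_k=0$ in the old ordering, $\beta$ is symmetric. In the new ordering, therefore,
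$$C(k-1,k)=\beta(k-1,k)=\beta(k,k-1)=C(k,k-1)\qquad(p<k\le q).$$

From now on we use the new numbering. We claim that
$$\max\{I(x,k,k-1),\,I(k-1,k,x)\}\le C(k-1,k)\le m_k\qquad(p+2\le k\le q,\ x>k).\tag{12}$$
The first inequality follows from (11). For the second, consider $I(u,k,v)$ with $v<u<k$; the case $u<v$ follows by transposition.

Put $f(j)=C(j,k)-C(j,v)$. By (11), $f$ is nonincreasing on the nodes $j\in K$ with $v<j<k$. So $f(u)\ge f(k-1)$ if $u\in K$. If $u<p$, apply the second inequality of (10) in the old numbering, with $j=p+1$ and with $x$ the node now numbered $k$. This gives $f(u)\ge f(p+1)\ge f(k-1)$. In both cases,
$$I(u,k,v)=f(u)+C(k,v)\ge C(k-1,k)-C(k-1,v)+C(k,v)\ge C(k-1,k).$$
This proves (12).

It suffices to check Definition 2(i) for sums of two or three terms, because every longer sum splits into these. Consider such an inequality, or one from Definition 2(ii). If all its indices $k$ lie between $p+2$ and $q$, it follows from (12). Otherwise these indices are all at most $p+3$ or all at least $q-1$. Then for each of them the nodes $k-1$ and $k$, and the set of nodes before $k$, are the same as in the old numbering. So the inequality still holds. □

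**Theorem 2.** *There is a polynomial scheme that, given a rational cost matrix, finds a numbering under which it has property $P_1$, or decides that none exists.*

**Proof.** Try all choices of the first and last nodes. For each choice, normalize $C$ and form the classes. For a class with at most seven nodes, list all its orderings. For a larger class $K$, and for each choice of the nodes in its first four and last three positions, list one monotone ordering if there is one.

Such an ordering is found as follows. For a node $w$ and a threshold $\theta$, consider the sets
$$\{j\in K\setminus\{w\}:C(w,j)\le\theta\}\quad\text{and}\quad\{j\in K\setminus\{w\}:C(j,w)\le\theta\}.$$
There are $O(n^2)$ of them. Condition (11) says exactly that each is an initial segment if $w$ precedes $K$, is a final segment if $w$ follows $K$, and forms a consecutive set together with $w$ if $w\in K$. The prescribed positions also amount to prescribed initial and final segments.

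Add two dummy elements, and require each of them to form a consecutive set with $K$. This forces them to the two ends. Up to reversal of the whole ordering, initial and final segments are then the sets that are consecutive together with the first and the second dummy, respectively. So the algorithm of [2] applies.

Let $\mathcal F$ consist of the full node set and of all sets formed by node $1$, the classes preceding some class, and an initial segment of a listed ordering of that class. Then $|\mathcal F|=O(n^8)$. Applying Lemma 5 to one class at a time shows that if a valid numbering with the chosen ends exists, then there is one with all its initial segments in $\mathcal F$.

Finally, consider the inequalities of Definition 2 that have at most three terms and whose largest index $k$ equals $j$. They depend only on the set of the first $j$ nodes and on the last four of these nodes. Form a network whose states consist of a set in $\mathcal F$ and an ordered choice of its last three nodes, or of all its nodes if it has fewer. A transition appends one node, and is allowed if the inequalities just described hold at the new position.

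This network has polynomial size. Its paths from $\{1\}$ to the full set are exactly the valid numberings whose initial segments lie in $\mathcal F$. A path search completes the scheme. □

## References

[1] Baki MF, Kabadi SN. Pyramidal traveling salesman problem. Computers & Operations Research 1999;26:353–69.

[2] Booth KS, Lueker GS. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. Journal of Computer and System Sciences 1976;13:335–79.

[3] Brucker F, Préa P, Thraves Caro C. Extending Robinson spaces: complexity and algorithmic solutions for non-symmetric dissimilarity spaces. Preprint, 2024.

[4] Burkard RE, Deineko VG, van Dal R, van der Veen JAA, Woeginger GJ. Well-solvable special cases of the traveling salesman problem: a survey. SIAM Review 1998;40:496–546.

[5] Çela E, Deineko VG, Woeginger GJ. Recognising permuted Demidenko matrices. arXiv:2302.05191, 2023.

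[6] Deineko VG, Klinz B, Woeginger GJ. The bipartite travelling salesman problem: a pyramidally solvable case. arXiv:2302.05161, 2023.

[7] Deineko VG, Rudolf R, Woeginger GJ. On the recognition of permuted Supnick and incomplete Monge matrices. Acta Informatica 1996;33:559–69.

[8] Deineko VG, Rudolf R, Woeginger GJ. Sometimes travelling is easy: the master tour problem. SIAM Journal on Discrete Mathematics 1998;11:81–93.

[9] Demidenko VM. The traveling salesman problem with asymmetric matrices (in Russian). Izv. Akad. Nauk BSSR, Ser. Fiz.-Mat. Nauk 1979;1:29–35.

[10] Garey MR, Johnson DS. Computers and intractability. San Francisco: Freeman, 1979.

[11] Gilmore PC, Lawler EL, Shmoys DB. Well-solved special cases. In: Lawler EL, Lenstra JK, Rinnooy Kan AHG, Shmoys DB, editors. The traveling salesman problem. Chichester: Wiley, 1985. p. 87–143.

[12] Mirkin BG, Rodin SN. Graphs and genes. Berlin: Springer, 1984.
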